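# Prefix Extensions of One-Goal Strategy Logic: From Finite Models to the Analytical Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** *One-Goal Strategy Logic* (SL[1G], for short), due to Mogavero, Murano, Perelli, and Vardi, is a decidable fragment of Strategy Logic that subsumes ATL\*. It cannot compare the plays of several strategy profiles, as equilibria require. Admitting Boolean combinations of goals under all quantification prefixes makes satisfiability as hard as second-order arithmetic. We study the logics in between. Let $\mathcal P$ be a set of quantifier patterns closed under deletion of quantifiers. The logic SL[1G+$\mathcal P$] consists of the arbitrarily nested sentences in positive normal form in which each prefix either governs one goal or has its pattern in $\mathcal P$.

For two or more agents, we determine the degree of unsolvability of satisfiability for every $\mathcal P$. There are exactly two maximal decidable extensions of this kind, generated by $\exists^*\forall\exists^*\cup\forall\forall\exists^*$ and by $\exists^*\forall\exists^*\cup\exists^*\forall\forall$. Both express the existence of Nash equilibria, have the finite-model property, and are decidable in elementary time. Every undecidable extension is $\Pi^0_1$-complete, $\Sigma^1_n$-complete, or equivalent to true second-order arithmetic, according to whether the greatest number of alternations after the first universal quantifier is zero, is $n\geq1$, or does not exist.

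## 1 Introduction

Logics for strategic reasoning describe what the components of an open system can achieve, alone or together. Their satisfiability problem asks whether any system meets a given specification. In *Alternating-Time Temporal Logic* (ATL\*, for short) [2], strategies are hidden inside coalition modalities. *Strategy Logic* (SL, for short) [7, 16] names them by variables, quantifies over them, and binds them to agents. Its satisfiability problem over concurrent games is undecidable.

Mogavero, Murano, Perelli, and Vardi [14, 15] looked for decidable fragments of SL above ATL\*, and for the reason why SL is so much harder. They isolated SL[1G], in which a quantification prefix governs a single *goal*, that is, one binding of the agents followed by one temporal formula. They showed that its satisfiability problem is 2ExpTime-complete. A Nash equilibrium, however, compares a profile with its deviations, and so needs several goals under one prefix. *Boolean-Goal Strategy Logic* (SL[BG], for short) allows this. Pshenitsyn [17] recently proved that its satisfiability problem is equivalent to true second-order arithmetic. He asked where decidability gives way to high undecidability, and whether fragments of intermediate complexity exist.

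We answer these questions for all extensions of SL[1G] defined by quantifier patterns. The logic SL[1G+$\mathcal P$] keeps every one-goal prefix and admits Boolean combinations of goals under the prefixes whose pattern is in $\mathcal P$. Patterns are read in positive normal form, and $\mathcal P$ is closed under deletion of quantifiers. We call $\mathcal P$ *tame* if it lies in the class generated by $\exists^*\forall\exists^*\cup\forall\forall\exists^*$, or in the class generated by $\exists^*\forall\exists^*\cup\exists^*\forall\forall$. Its *rank* is the supremum of the numbers of alternations after the first $\forall$ in its patterns. For at least two agents, under the semantics of [14], we prove the following.

| Class $\mathcal P$ | Satisfiability of SL[1G+$\mathcal P$] |
|---|---|
| tame | decidable in elementary time, with finite models |
| not tame, rank $0$ | $\Pi^0_1$-complete |
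| not tame, finite rank $n\ge1$ | $\Sigma^1_n$-complete |
| infinite rank | equivalent to true second-order arithmetic |

The first row shows that one-goal sentences of any alternation can be nested with assertions of equilibrium existence, with no bound on actions fixed in advance. We do not determine the exact running time in this row, where the lower bound inherited from SL[1G] is 2ExpTime. The second row contains SL[1G+$\exists^*\forall^*$], an undecidable extension whose unsatisfiable sentences are still recursively enumerable. The third row measures the difference between one goal and many. An alternation over a single goal never changes the degree, while each further alternation over several goals costs exactly one level of the analytical hierarchy.

The proof has three parts. First, we reduce satisfiability to a finite parity game whose moves are guarded by second-order sentences about a single round of play. One-goal sentences contribute only first-order conditions to these guards. Second, for tame classes, we build small models of the guards by combining a finite interpretation of Skolem functions with a random choice of outcomes. Third, for the other classes of positive rank, we force an exact copy of the grid among the successors of the initial state, using only two agents and three quantifiers per prefix.

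*Related works.* Satisfiability is known to be decidable for SL on turn-based games or with a fixed set of actions [13], and for the flat conjunctive-goal fragment [1]. Cheaper fragments inside SL[1G] are studied in [3]. A gap in the original $\Sigma^1_1$-hardness proof for SL was found in [6]. The reduction of [17] settles the full logic, but uses five agents and prefixes of unbounded length.

Classification by prefixes comes from first-order logic [5], whose borders differ from ours. The class $\exists^*\forall\forall\exists^*$ is decidable there without equality, but is not tame. The class $\forall\forall\exists$ is undecidable there with equality [8], but is tame.

Several tools are borrowed. Automata with logical transitions, and their closure constructions, follow Walukiewicz [19]. The local treatment of one-goal prefixes, and the bit inversion that breaks cyclic dependences, come from [14]. The random construction follows Gurevich and Shelah [11], and our unique colors resemble the kings of two-variable logic [9]. Reading a strategy as a set of successor states comes from [17], and recurring tilings come from Harel [12].

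Sections 2 and 3 define the logics. Sections 4 to 6 present the three parts of the argument, and Section 7 states the classification. All proofs are given in the appendixes.

## 2 Preliminaries

The agents are $1,\dots,k$. A *concurrent game structure* (CGS, for short) has a finite set $\mathrm{AP}$ of atomic propositions, countable non-empty sets $\mathrm{Ac}$ of actions and $\mathrm{St}$ of states, an initial state $s_0$, a labeling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$, and a transition function $\tau:\mathrm{St}\times\mathrm{Ac}^k\to\mathrm{St}$. The elements of $\mathrm{Ac}^k$ are *decisions*. A CGS is *bounded* if $\mathrm{Ac}$ is finite, and *finite* if $\mathrm{St}$ is finite too.

A *track* is a finite sequence of states that starts in $s_0$ and follows transitions. A *strategy* maps tracks to actions, and an *assignment* $\chi$ maps variables to strategies. A track $\rho$ and strategies $f_1,\dots,f_k$ determine a *play* $\rho_0,\rho_1,\dots$. Here $\rho_0=\rho$, and $\rho_{i+1}$ extends $\rho_i$ by the state reached with the decision $(f_1(\rho_i),\dots,f_k(\rho_i))$.

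We use two standard facts. Parity games with finitely many priorities are positionally determined, on arbitrary arenas [20]. LTL formulas and nondeterministic parity word automata can be translated into deterministic parity word automata in elementary time [10]. Hardness and equivalence refer to computable many-one reductions. For the arithmetical and analytical hierarchies, see [18].

## 3 Prefix Extensions of One-Goal Strategy Logic

**Syntax.** We write $\exists x$ and $\forall x$ for the strategy quantifiers $\langle\!\langle x\rangle\!\rangle$ and $[\![x]\!]$. A *quantification prefix* $\wp$ is a sequence of quantifiers over distinct variables. Its *pattern* is the word over $\{\exists,\forall\}$ left after erasing the variables. A *binding prefix* $\flat=(x_1,\dots,x_k)$ binds agent $i$ to $x_i$, and may repeat variables.

**Definition 1 (Prefix Classes).** A *prefix class* is a set of patterns closed under deletion of letters. The *rank* of a pattern is the number of adjacent pairs of different letters that remain after deleting its leading $\exists$'s. The rank of a class is the supremum of the ranks of its patterns. Let $\mathcal P_G$ and $\mathcal P_T$ be the least prefix classes containing, respectively,
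$$\exists^*\forall\exists^*\cup\forall\forall\exists^*\qquad\text{and}\qquad\exists^*\forall\exists^*\cup\exists^*\forall\forall .$$
A class is *tame* if it is included in $\mathcal P_G$ or included in $\mathcal P_T$.

Every prefix class is regular by Higman's lemma, so the following syntax is decidable.

**Definition 2 (SL[1G+$\mathcal P$] Syntax).** The sentences $\varphi$ of SL[1G+$\mathcal P$] are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\wp\beta,\qquad \beta::=\flat\psi\mid\beta\wedge\beta\mid\beta\vee\beta,$$
$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\psi .$$
A formula $\flat\psi$ is a *goal*, and $\wp\beta$ is a *principal sentence*. The prefix $\wp$ quantifies exactly the free variables of $\beta$. Moreover, either $\beta$ is a single goal or the pattern of $\wp$ is in $\mathcal P$.

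The empty class gives SL[1G], and the class of all patterns gives SL[BG], both in positive normal form. If $\mathcal P$ is closed under exchanging $\exists$ and $\forall$, the logic is closed under negation. A goal without principal subsentences can always be negated, since $\neg\flat\psi\equiv\flat\neg\psi$.

**Semantics.** Formulas are evaluated at a track $\rho$ under an assignment $\chi$. Propositions refer to the last state of $\rho$, and quantifiers range over all strategies. A goal $(x_1,\dots,x_k)\psi$ holds if the play of $\chi(x_1),\dots,\chi(x_k)$ from $\rho$ satisfies $\psi$, read as an LTL formula whose atoms are sentences. A CGS is a *model* of $\varphi$ if $\varphi$ holds at the track $s_0$. This is the semantics of [14], with the current track retained in place of translating strategies. The truth of a sentence depends only on the last state of the track.

*Example 1 (Nash Equilibria).* Let $\psi_1,\dots,\psi_k$ be LTL objectives, let $\flat=(x_1,\dots,x_k)$, and obtain $\flat_i$ by replacing $x_i$ with $y$. The existence of a Nash equilibrium is expressed by
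$$\exists x_1\cdots\exists x_k\forall y\ \textstyle\bigwedge_i(\flat_i\psi_i\to\flat\psi_i).$$
Its pattern is in both $\mathcal P_G$ and $\mathcal P_T$. So both logics can say that a coalition is able to keep the game forever in states where an equilibrium exists. For two agents, the negated sentence has pattern $\forall\forall\exists$, which is in $\mathcal P_G$ as well.

Both maximal tame logics are strictly more expressive than SL[1G]. Indeed, SL[1G] is invariant under decision-unwinding, while [14] gives a sentence of pattern $\exists\exists\exists$ that is not.

## 4 Local Sentences

We first separate the temporal part of the problem from the part that concerns a single round.

**Definition 3 (Forms).** A *form* is a triple $\langle\mathrm{Ac},\mathrm{Out},\tau\rangle$, where $\mathrm{Ac}$ is a countable non-empty set of actions and $\tau:\mathrm{Ac}^k\to\mathrm{Out}$ is a surjection onto a set of *outcomes*.

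Each state of a CGS has a form, whose outcomes are its successors. *Local formulas* are interpreted on forms. Their atoms are $P(\tau(\bar x))$ and $\tau(\bar x)=\tau(\bar y)$, where $\bar x,\bar y$ are $k$-tuples of action variables and the predicate $P$ denotes a set of outcomes. They are closed under Boolean connectives and quantification over actions and predicates. There is no equality between actions, so duplicating actions preserves truth.

**Definition 4 (Local Shapes).** Let $\alpha$ range over quantifier-free local formulas, and allow quantifier blocks to be empty. The classes $\mathsf E_1$ and $\mathsf U_1$ consist of the formulas $\exists\bar z\,\alpha$ and $\forall\bar z\,\alpha$, respectively. The class $\mathsf E_{j+1}$ consists of the formulas $\exists\bar x\exists\bar R\,\xi$ with $\xi\in\mathsf U_j$, and $\mathsf U_{j+1}$ is defined dually. We also single out four *types*:

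- **(O)** $\wp\,\alpha$, where $\wp$ quantifies over actions and all atoms of $\alpha$ are of the kind $P(\tau(\bar x))$ with the same tuple $\bar x$;
- **(A)** $\forall x\forall\bar R\exists\bar z\,\alpha$;
- **(G)** $\forall x\forall y\forall\bar R\exists\bar z\,\alpha$, with no free action variable;
- **(T)** $\forall x\forall y\,\alpha$, where equality occurs only positively.

A formula is *generated by* a set of formulas if it is built from them by $\wedge$, $\vee$, and existential quantification over actions and predicates.

Intuitively, a strategy is an action together with a continuation at each successor. Continuations matter only through the states of an automaton. A strategy quantifier thus becomes an action quantifier together with predicate quantifiers. The predicates can be dropped for the innermost block of a prefix, and for all blocks of a one-goal prefix.

**Theorem 1 (Local Reduction).** From an SL[1G+$\mathcal P$] sentence $\varphi$ one can compute a finite parity game between Eve and Adam, in which each move of Eve has a local sentence as its *guard*, such that the following hold.

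1. $\varphi$ is satisfiable iff Eve wins using only moves with satisfiable guards.
2. $\varphi$ has a bounded model iff it has a finite model iff Eve wins using only moves whose guards have finite models.
3. If all prefixes of $\varphi$ that govern more than one goal have rank at most $n$, the guards are generated by type O and $\mathsf U_{n+1}$.
4. If $\mathcal P\subseteq\mathcal P_G$ (resp., $\mathcal P\subseteq\mathcal P_T$), the guards are generated by types O, A, G (resp., O, A, T), and the game is computed in elementary time.

## 5 Model Properties

For tame classes, it remains to bound the models of guards. There are three difficulties.

The quantifier $\forall\bar R$ ranges over all sets of outcomes. We meet it with many copies of each kind of outcome, so that every choice of $\bar R$ treats many copies alike. Next, universal conditions on pairs of actions may force outcomes to coincide. We control this through a bounded kernel of outcomes that are never duplicated. Finally, type O constrains decisions with any number of distinct actions, under any alternation. We give it Skolem functions that avoid cyclic dependences and leave room for the witnesses of types A and G.

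**Theorem 2 (Bounded Forms).** Let $\delta$ be a satisfiable local sentence generated by types O, A, G, or generated by types O, A, T. Then $\delta$ has a model whose size is bounded by a fixed elementary function of $k+|\delta|$.

Together with Theorem 1, this gives the positive half of the classification.

**Theorem 3 (Finite-Model Property).** If $\mathcal P$ is tame, every satisfiable SL[1G+$\mathcal P$] sentence has a finite model, and satisfiability is decidable in elementary time.

## 6 Lower Bounds

Three universal quantifiers, together with a one-goal sentence of pattern $\forall\exists$, support the classical first-order encoding of tilings.

**Theorem 4 (Arithmetical Lower Bound).** If $k\ge2$ and $\forall\forall\forall\in\mathcal P$, satisfiability of SL[1G+$\mathcal P$] is $\Pi^0_1$-hard.

Higher lower bounds need more than a homomorphic image of the grid. Strategies color states, so distinct grid points must be distinct states, and no spurious edge may leave a grid point. We enforce both properties in each of three small classes. The first $n-1$ variables of an alternating prefix then act as set quantifiers, and two more express a recurring tiling. The labeling of the model supplies the outermost set quantifier.

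**Theorem 5 (Analytical Lower Bounds).** Let $k\ge2$. Suppose that $\mathcal P$ has rank at least $n\ge1$ and contains

- (a) $\forall\exists\forall$, or
- (b) both $\exists\forall\forall$ and $\forall\forall\exists$, or
- (c) both $\forall\forall\forall$ and $\forall\exists$.

Then satisfiability of SL[1G+$\mathcal P$] is $\Sigma^1_n$-hard. The reduction is uniform in $n$. The sentences it produces use only the temporal operator $\mathsf X$, and all their patterns are in $\mathcal P$.

## 7 Satisfiability Problem

Counting the strategy quantifiers in a prefix of rank $n$ suggests the level $\Sigma^1_{n+2}$. The local reduction saves one level, and compactness saves another.

**Theorem 6 (Upper Bounds).** Satisfiability of SL[1G+$\mathcal P$] is in $\Pi^0_1$ if $\mathcal P$ has rank $0$, and in $\Sigma^1_n$ if $\mathcal P$ has finite rank $n\ge1$. It always reduces to true second-order arithmetic.

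The bounds match, and they cover all classes.

**Theorem 7 (SL[1G+$\mathcal P$] Satisfiability).** Let $\mathcal P$ be a prefix class, and let the number of agents be a fixed $k\ge2$ or part of the input. If $\mathcal P$ is tame, SL[1G+$\mathcal P$] has the finite-model property and its satisfiability problem is decidable in elementary time. Otherwise, some satisfiable sentence has no bounded model, and satisfiability is

1. $\Pi^0_1$-complete, if $\mathcal P$ has rank $0$;
2. $\Sigma^1_n$-complete, if $\mathcal P$ has finite rank $n\ge1$;
3. equivalent to true second-order arithmetic, if $\mathcal P$ has infinite rank.

A class of infinite rank contains all patterns, so Item 3 is the many-one form of the result of [17], now for two agents. The classes of bounded length give the following.

**Corollary 1 (Bounded Prefix Length).** For at least two agents, satisfiability of SL[BG] with at most $v$ quantifiers per prefix is decidable if $v\le2$, and $\Sigma^1_{v-1}$-complete if $v\ge3$. The same holds if one-goal prefixes are exempt from the bound.

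## A Proofs of Section 4

**Automata.** An *automaton* has a finite set $Q$ of states with priorities, an initial state $q_0$, and a local formula $\delta(q,\sigma)$ for each $q\in Q$ and $\sigma\subseteq\mathrm{AP}$. The free predicates of $\delta(q,\sigma)$ are elements of $Q$, and the formula is monotone in them. Its free action variables are identified with strategy variables.

Given a CGS and an assignment $\chi$, the *acceptance game* has positions $(\rho,q)$. Let $s$ be the last state of $\rho$. Eve chooses a *marking*, that is, an interpretation of the elements of $Q$ as sets of successors of $s$. It must satisfy $\delta(q,\lambda(s))$ in the form of $s$, with each $x$ read as $\chi(x)(\rho)$. Adam chooses $q'$ and a successor $s'$ marked by $q'$, and play continues from $(\rho s',q')$. A player who cannot move loses, and the parity condition decides infinite plays.

The automaton *defines* a formula if Eve wins from $(\rho,q_0)$ exactly when the formula holds at $\rho$ under $\chi$. Conjunctions and disjunctions are defined by disjoint union, with a new initial state that combines the two initial transitions.

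**Lemma 1 (Dualization).** Suppose that an automaton defines $\varphi$. Replace each transition $\delta$ by $\neg\delta[\neg q/q]_{q\in Q}$, and add one to all priorities. The result defines $\neg\varphi$.

*Proof.* By monotonicity, a legal marking for the automaton and one for its dual always share a pair $(s',q')$. Winning strategies of Eve in both games would thus have a common infinite play, which is impossible.

If Adam wins the original game, fix a positional winning strategy for him. In the dual game, Eve marks all pairs that he gives in answer to some legal marking. The complement of her marking is not legal in the original game, since his answer to it would lie in both sets. So her move is legal. Every resulting play follows his strategy, and she wins. ∎

For projection, take a deterministic parity automaton $D$ over the alphabet $2^{Q\times Q}$ that accepts $r_1r_2\dots$ iff every infinite sequence $q_0q_1\dots$ with $(q_{i-1},q_i)\in r_i$ satisfies the parity condition. Let each state $d$ of $D$ also record the set $Q_d$ of states reachable from $q_0$ along the word read so far. For predicates $\bar R=(R_{qq'})$, let $\bar R(t)$ be the set of pairs $(q,q')$ with $R_{qq'}(t)$. Put
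$$\delta'(d,\sigma)=\exists\bar x\exists\bar R\Big[\bigwedge_{q\in Q_d}\delta(q,\sigma)[R_{qq'}/q']_{q'\in Q}\ \wedge\ \forall\bar y\bigwedge_{r\ne\emptyset}\big(\bar R(\tau(\bar y))=r\to D(d,r)(\tau(\bar y))\big)\Big].$$
The last conjunct is both of type O and in $\mathsf U_1$.

**Lemma 2 (Projection).** If the original automaton defines $\varphi$, the automaton with the states and priorities of $D$ and the transitions $\delta'$ defines $\exists\bar x\,\varphi$.

*Proof.* Suppose that strategies for $\bar x$ make $\varphi$ true, and fix a positional winning strategy of Eve. At $(\rho,d)$, she takes for $\bar x$ the actions of these strategies. For $q\in Q_d$ she lets $R_{qq'}$ be the set she marks by $q'$ at $(\rho,q)$, and for other $q$ she lets it be empty. She marks only what the last conjunct requires. Every sequence inspected by $D$ is then a play of her original strategy, so she wins.

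Conversely, suppose that Eve wins the new game. We may assume that she marks only what the last conjunct requires. Each track is then reached by at most one partial play. Her witnesses for $\bar x$ therefore define strategies, which we extend arbitrarily to the other tracks. In the original game, at $(\rho,q)$ with $q\in Q_d$, she plays the marking $q'\mapsto R_{qq'}$. Any answer of Adam continues the play of the new game and preserves $q\in Q_d$. Since $D$ accepts, every infinite play is won. ∎

The next lemma is the elementariness property of [14], with free variables allowed.

**Lemma 3 (One Goal).** Let $\psi$ be an LTL formula, $D_\psi$ a deterministic parity automaton for it, and $\flat=\bar x$. For every prefix $\wp$, possibly empty, the transitions $\delta(q,\sigma)=\wp\;D_\psi(q,\sigma)(\tau(\bar x))$ define $\wp\flat\psi$.

*Proof.* Suppose that Eve wins. She need only mark by $D_\psi(q,\sigma)$, so each track is reached in at most one automaton state. At each reached track, choose Skolem functions on actions that witness the legality of her marking. Applied track by track, they give Skolem functions on strategies that respect the order of $\wp$. Every resulting play of $\flat$ follows her markings, and so satisfies $\psi$.

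If Eve does not win, she wins the dual game, by the proof of Lemma 1. The dual automaton is the one built for the dual prefix and $\neg\psi$. By the first part, $\wp\flat\psi$ is false. ∎

**Lemma 4 (Boolean Goals).** Let $\beta$ be a Boolean combination of LTL goals, and let $\wp$ have $j\ge1$ blocks. Then $\wp\beta$ is defined by an automaton with transitions in $\mathsf E_j$ or $\mathsf U_j$, according to the first block. If that block is $\forall\bar x$, the transitions have the shape $\forall\bar x\,\alpha$ with only positive equalities when $j=1$, and $\forall\bar x\forall\bar R\exists\bar z\,\alpha$ when $j=2$.

*Proof.* By Lemma 3 with the empty prefix, $\beta$ has an automaton whose transitions are quantifier-free and equality-free. Apply Lemma 2. The conjunction over $Q_d$ mentions $\bar R$ on finitely many terms $t$ only. Hence $\delta'(d,\sigma)$ is equivalent to
$$\exists\bar x\bigvee_{r}\Big[\bigwedge_{r(t)\ne r(t')}t\ne t'\ \wedge\bigwedge_{r(t)\ne\emptyset}D(d,r(t))(t)\Big],$$
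where $r$ ranges over the maps from these terms to $2^{Q\times Q}$ that make that conjunction true. In one direction, restrict $\bar R$ to the terms. In the other, let $\bar R$ be empty on all remaining outcomes.

This formula is in $\mathsf E_1$ and has only negative equalities. Applying the construction to $\neg\beta$ and dualizing treats a universal block. Each further block is treated by Lemmas 1 and 2, since $\mathsf U_j$ contains $\mathsf U_1$ and is closed under conjunction up to prenexing. ∎

**Proof of Theorem 1.** Introduce a proposition $p_\theta$ for each principal subsentence $\theta$ of $\varphi$. Let $\theta^\circ$ result from replacing the maximal proper principal subsentences of $\theta$ by their propositions. Replacing the maximal principal subsentences of $\varphi$ gives a propositional formula $\varphi^\circ$. Then $\varphi$ has a model iff some CGS satisfies $\varphi^\circ$ initially, and each $\theta^\circ$ at all reachable states labeled $p_\theta$. One direction labels states by truth. The other is an induction on nesting, since subsentences occur positively. Only the labeling changes.

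For one-goal $\theta^\circ$, take the automaton of Lemma 3. Otherwise write $\theta^\circ=\exists\bar c\,\wp\beta$, where $\wp$ is empty or starts with $\forall$. Take the automaton for $\wp\beta$ constructed in Lemma 4, and project $\bar c$ if it is non-empty. Call the initial state $q_\theta$. Add a state $q_c$ of even priority with
$$\delta(q_c,\sigma)=\textstyle\bigwedge_{p_\theta\in\sigma}\delta(q_\theta,\sigma)\wedge\forall\bar y\,q_c(\tau(\bar y)).$$
Add also an initial state with the same transition when $\sigma\models\varphi^\circ$, and a false one otherwise. Finally, apply Lemma 2 with no variables, obtaining states $d$ and transitions $\delta'$.

The finite game is played on these states, with their priorities. At $d$, Eve chooses a letter $\sigma$ and a set $X$ of states, and Adam chooses the next state in $X$. The guard is $\delta'(d,\sigma)$, with the predicates in $X$ replaced by true and the others by false.

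Suppose that a CGS is accepted. Eve follows her winning strategy in the acceptance game, choosing the current label and the set of states that her marking uses. By monotonicity, the guard holds in the current form. This form is finite if the CGS is bounded.

Conversely, take a positional winning strategy $d\mapsto(\sigma_d,X_d)$, with a model $F_d$ of each guard used and witnesses for its predicates $\bar R$. Duplicate actions so that all $F_d$ have the same actions. Build a CGS whose states are an initial state and the pairs $(d,s)$, with $s$ an outcome of $F_d$. The *mode* of the initial state is the initial state of the automaton. The mode of $(d,s)$ is $D(d,\bar R(s))$ if $\bar R(s)\ne\emptyset$, and it belongs to $X_d$ by the guard. The other states are sinks.

A state of mode $d$ is labeled $\sigma_d$, and a decision with outcome $s$ in $F_d$ leads from it to $(d,s)$. Eve wins the acceptance game by marking each successor with its mode. The CGS is finite if all $F_d$ are. This proves Items 1 and 2.

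Lemma 3 yields type O. For a prefix of rank at most $n$, the part $\wp$ has at most $n+1$ blocks, so Lemma 4 yields $\mathsf U_{n+1}$. It yields type A for $\exists^*\forall\exists^*$, type G for $\forall\forall\exists^*$, and type T for $\exists^*\forall\forall$. If $\wp$ is empty, the transitions are generated by atoms of type O. All later steps only rename predicates or replace them by truth values, add formulas of type O, and apply the generating operations. For a tame class, at most four projections are nested, so the construction is elementary. This proves Items 3 and 4. ∎

## B Proofs of Section 5

We first prove Theorem 2. We speak of *case G* and *case T*, according to the types that generate $\delta$. Let $M$ be a model of $\delta$, and let $\ell=k+|\delta|$. "Elementary" always means elementary in $\ell$.

Rename bound symbols apart, select true disjuncts, and fix witnesses for the generating quantifiers. This gives a set $C$ of *parameters* with values $c^M$, an interpretation of at most $\ell$ predicates, and a set $\Phi$ of at most $\ell$ formulas of the allowed types that are true in $M$. Any model of $\Phi$ satisfies $\delta$. We may assume that $C\ne\emptyset$, and that the formulas of types A and G have exactly $\ell$ existential variables. The *label* of an outcome is the set of these predicates that contain it.

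Delete vacuous quantifiers from the formulas of type O. Give each of their existential variables its own Skolem symbol $f$, of arity less than $k$, and fix witnessing functions $f^M$. A formula of type O *produces* a decision if that decision is the value of its tuple $\bar x$ for some values of the universal variables, the existential ones being computed by the Skolem functions. Every quantified variable occurs in $\bar x$, so the decision determines all these values.

We construct a small form $N$ satisfying $\Phi$.

**Outcomes.** A *position* is an element of $(C\cup\{*\})^k$. Let $r$ be the number of positions. For an action $a$ of $M$, the *entry* $u_a(d)$ is the outcome of the position $d$ when $*$ is read as $a$ and each $c$ as $c^M$. Two actions are *similar* if their entries have the same labels and satisfy the same equalities, position by position. An action of $M$ is *ground* if it is the value of a parameter or of a term $f(\bar c)$ with $\bar c$ in $C$.

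**Lemma 5 (Kernel).** There are a set $K$ of outcomes, of elementary size, and sets $J_a$ of positions with $u_a(J_a)\subseteq K$, with the following property. For every action $a$ and every set $B$ of at most $r$ outcomes, some action $a'$ similar to $a$ has $u_{a'}=u_a$ on $J_a$, and has no entry in $B$ at positions outside $J_a$. For ground $a$, the set $J_a$ contains all positions and we may take $a'=a$.

*Proof.* For each similarity class, build a tree of partial maps $\mu$ from positions to outcomes, starting with the empty map. An action of the class *fits* $\mu$ if its entries extend $\mu$. Make $\mu$ a leaf if, for every $B$ of size at most $r$, some fitting action avoids $B$ outside $\mathrm{dom}(\mu)$. Otherwise choose a set $B$ for which this fails. The children of $\mu$ are its extensions by one position, with value in $B$, that some action fits.

An action that fits an inner node fits one of its children, and total maps are leaves. The tree has degree at most $r^2$ and depth at most $r$. Let $J_a$ be the domain of a leaf that $a$ fits, and put all values of all nodes in $K$. Finally, add the entries of ground actions to $K$, and redefine their sets $J_a$ as stated. There are elementarily many similarity classes and ground actions. ∎

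An outcome is *diagonal* if it equals $\tau^M(a,\dots,a)$ for some $a$. The *color* of an outcome records its label, whether it is diagonal, and its identity if it is in $K$. A color is *unique* if exactly one outcome of $M$ has it.

Put $w=(|C|+\ell+2)^k$. Let $S$ contain one element of each unique color and $2^\ell w$ elements of every other color that occurs. Labels on $S$ are read from colors. We have the following extension property.

> **(E)** On any set of at most $w$ outcomes of $M$, every partial color-preserving injection into $S$ extends to a total one.

A *table* on a finite set $X$ is a map $t:X^k\to S$. Let $h$ map $X$ to actions of $M$. The table $t$ is an *image* of $h$ if $t(d)=\iota(\tau^M(h\circ d))$ for all $d$, for some label-preserving map $\iota$ on the outcomes involved. It is a *copy* of $h$ if $\iota$ can be taken injective and color-preserving.

A *profile* of an action $a$ of $M$ is a copy of the map on $C\cup\{*\}$ given by $c\mapsto c^M$ and $*\mapsto a$. The outcomes of decisions over $C$ are in $K$, so all profiles agree on $C^k$.

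**Actions.** Let $\Gamma$ be the set of non-empty sequences $(f_1,j_1)\cdots(f_v,j_v)$, where the $f_i$ are distinct Skolem symbols and $j_i$ is an argument place of $f_i$. Let $m$ be a number to be fixed later. The actions of $N$ are of three kinds.

- The parameters are distinct actions.
- A *free action* consists of a *group* in $\{1,\dots,2k+1\}$, an *index* in $\{1,\dots,m\}$, and a profile.
- A *Skolem action* consists of a symbol $f$, a *record*, a bit for each $\gamma\in\Gamma$, a *level* in $\mathbb Z_3$, and a profile. The record has one entry for each argument of $f$, which is a parameter, a group, or $\bot$.

Parameters and free actions have level $0$ and all bits $0$. Actions outside $C$ are *proper*. We regard the profile $\pi_x$ of a proper action $x$ as a table on $C\cup\{x\}$.

We define $f^N(\bar a)$ as a Skolem action with symbol $f$. The $j$-th entry of its record is $a_j$ if this is a parameter, the group of $a_j$ if it is free, and $\bot$ otherwise. If $f$ is the symbol $f_i$ of $\gamma$, its $\gamma$-bit is that of $a_{j_i}$, inverted exactly when $i=1$. Its other bits are $0$.

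If $\bar a$ lies in $C$, the level is $0$ and the profile is a profile of $f^M(\bar a^M)$. We call these values of $f^N$ *ground*. Distinct terms give distinct ground values. For each proper action $x$, now choose an action $\mathrm{rep}(x)$ of $M$ of which $\pi_x$ is a profile, taking $f^M(\bar a^M)$ for a ground value $f^N(\bar a)$. Put $\mathrm{rep}(c)=c^M$.

If $\bar a$ contains exactly one proper action $x$, possibly repeated, the level is that of $x$ plus one. By (E), extend $\pi_x$ to a copy $t_{f,\bar a}$ of the map on $C\cup\{x,*\}$ that agrees with $\mathrm{rep}$ on $C\cup\{x\}$ and sends $*$ to $f^M(\mathrm{rep}(\bar a))$. The profile is the restriction of $t_{f,\bar a}$ to $C\cup\{*\}$. For all other $\bar a$, the level and the profile are arbitrary.

An *equation* is a true identity $f^N(\bar a)=b$, and $b$ is its *value*.

**Lemma 6 (No Cycles).** In a set of equations with distinct symbols, every action is the value of at most one equation, and the relation from arguments to values is acyclic. In particular, $f^N(\bar a)$ never occurs in $\bar a$.

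*Proof.* A value records its symbol. A simple cycle determines a sequence $\gamma\in\Gamma$. Along the cycle the $\gamma$-bit is inverted exactly once, which is impossible. ∎

Let $X\supseteq C$ be a set of actions of $N$. A map $h$ from $X$ to actions of $M$ is *faithful* if $h(c)=c^M$ for $c\in C$, and $h(b)=f^M(h(\bar a))$ for every equation $f^N(\bar a)=b$ within $X$. Only ground equations lie within $C\cup\{x\}$, so $\mathrm{rep}$ is faithful on this set.

An element of $S$ is *safe* for a decision $d$ of $N$ if its label satisfies the matrix of every formula of type O that produces $d$. If $h$ is faithful on $X$ and $d\in X^k$, each such formula produces $h\circ d$ in $M$. This gives:

> **(F)** If $h$ is faithful, every element of $S$ with the label of $\tau^M(h\circ d)$ is safe for $d$.

Every decision $d$ has a safe element. Indeed, the equations used by the formulas that produce $d$ have distinct symbols. By Lemma 6, recursion defines a map $h$ that respects the parameters and these equations. The argument for (F) applies to it.

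**Pairs.** Let $x,y$ be distinct proper actions. A table $t$ on $C\cup\{x,y\}$ is *admissible* if it extends $\pi_x$ and $\pi_y$, and some faithful $h$ on this set satisfies the following.

- In case T, the table $t$ is an image of $h$.
- In case G, the restriction of $t$ to $\{x,y\}$ is a copy of the restriction of $h$. Moreover, $t(d)$ has the label of $\tau^M(h\circ d)$ whenever $d$ contains both $x$ and $y$.

In both cases, a copy of a faithful map is admissible if it extends the two profiles.

**Lemma 7 (Admissible Tables).** Every pair of distinct proper actions has an admissible table.

*Proof.* Suppose first that a non-ground equation lies within $C\cup\{x,y\}$, say $f^N(\bar a)=y$. By Lemma 6, the only proper action in $\bar a$ is $x$. The symbol and record of $y$ then determine this equation. The level of $y$ is that of $x$ plus one, so no non-ground equation within the set has value $x$. Hence the map copied by $t_{f,\bar a}$ is faithful once $*$ is renamed $y$, and $t_{f,\bar a}$ is admissible.

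Otherwise, a map is faithful as soon as it agrees with $\mathrm{rep}$ on parameters and ground values. Put $a=\mathrm{rep}(x)$ and $b=\mathrm{rep}(y)$.

In case T, apply Lemma 5 to $a$ and the entries of $b$, obtaining $a'$. Then apply it to $b$ and the entries of $a'$, obtaining $b'$. The map with $h(x)=a'$ and $h(y)=b'$ is faithful. Suppose that $u_{a'}(d)=u_{b'}(d')$. Then $d'\in J_b$, so this outcome is $u_b(d')\in K$. Hence $d\in J_a$, and it is also $u_a(d)$. Its color is unique, so $\pi_x(d)=\pi_y(d')$. By similarity, $u_{a'}(d)\mapsto\pi_x(d)$ and $u_{b'}(d)\mapsto\pi_y(d)$ therefore define one label-preserving map. Any label-preserving extension gives the required image.

In case G, let $s_x=\pi_x(x,\dots,x)$ and $s_y=\pi_y(y,\dots,y)$. If their colors differ, or if $s_x=s_y$ has a unique color, take $h=\mathrm{rep}$. Otherwise they share a color that is not unique, so neither $x$ nor $y$ is ground. If $s_x=s_y$, put $h(x)=h(y)=a$. If not, choose for $h(x)$ and $h(y)$ actions with distinct diagonal outcomes of this color.

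In each situation, sending the diagonal outcomes of $h(x)$ and $h(y)$ to $s_x$ and $s_y$ is a color-preserving injection. Extend it by (E) to obtain a copy on $\{x,y\}$. Give the remaining decisions that contain both $x$ and $y$ any elements with the required labels. ∎

**Proof of Theorem 2.** On decisions with at most one proper action, define $\tau^N$ by the profiles. For each unordered pair of distinct proper actions, choose an admissible table. For each decision with at least three distinct proper actions, choose a safe element. Make all these choices uniformly and independently at random.

By (F), every decision receives a safe element, so the formulas of type O hold. In case T, the table on any set $C\cup\{x,y\}$ is an image of a map that respects the parameters. Images preserve labels and equalities, so the formulas of type T hold.

A *requirement* consists of a formula of type A or G, values for its universal action variables, and an interpretation of its predicates $\bar R$ on $S$. Fix a requirement. Put $X=C\cup\{x\}$ for type A and $X=\{x,y\}$ for type G, where $x,y$ denote the given values. If $X$ contains two proper actions, condition on the table chosen for them. There is then a faithful $h$ on $C\cup X$ such that $\tau^N$ on $X$ is a copy of $h$ restricted to $X$. Let $\iota$ be the injection of this copy.

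For each color that is not unique, some valuation of $\bar R$ occurs on at least $w$ of its elements in $S$. Call one such valuation *frequent*. Interpret $\bar R$ on the outcomes $s$ of $M$ as follows:

- if $s\in\mathrm{dom}(\iota)$, use the valuation of $\iota(s)$;
- otherwise, if $s$ has a unique color, use the valuation of the element of $S$ of that color;
- otherwise, use the frequent valuation of its color.

The formula holds in $M$, so it has witnesses for this interpretation and the values given by $h$. Extend $h$ to $h^+$ by sending new names $z_1,\dots,z_\ell$ to these witnesses. At most $w$ outcomes arise from $h^+$. So $\iota$ extends to an injection on all of them that preserves both colors and $\bar R$. Let $t$ be the resulting copy of $h^+$, and let $\pi_i$ be its restriction to $C\cup\{z_i\}$.

Choose a group that appears in the record of no action of $X$. A *candidate* realizes the names $z_i$ by free actions of this group with profiles $\pi_i$, using distinct indices that are not used in $X$. No equation within $C\cup X\cup\bar z$ involves a $z_i$, so $h^+$ is faithful. The candidate *succeeds* if $\tau^N$ agrees with $t$ on every decision over this set that contains some $z_i$. In that event the two agree on all decisions over $X\cup\bar z$, so the candidate witnesses the requirement.

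Every choice needed for success is allowed:

- Decisions whose only proper action is $z_i$ are correct by its profile.
- For a pair $z_i,z_j$, the restriction of $t$ is admissible.
- For a proper $x\in X$ and $z_i$, take $t$ on the decisions containing $z_i$, and $\pi_x$ on the others. For type A this is a restriction of $t$. For type G it agrees with $t$ on $\{x,z_i\}^k$ and on all decisions containing both actions. So it is admissible.
- On decisions with three or more distinct proper actions, the value of $t$ is safe by (F).

These choices determine at most $w$ decisions. So a candidate succeeds with probability at least $|S|^{-w}$. There are $\lfloor(m-2)/\ell\rfloor$ disjoint candidates. They depend on disjoint sets of choices, none of which was conditioned upon. The probability that some requirement has no witness is therefore at most
$$\ell\cdot|\mathrm{Ac}_N|^2\cdot2^{\ell|S|}\cdot\big(1-|S|^{-w}\big)^{\lfloor(m-2)/\ell\rfloor}.$$
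The numbers $|S|$ and $w$ are elementary and independent of $m$. The number $|\mathrm{Ac}_N|$ is linear in $m$, with elementary coefficients. So the bound is below $1$ for an elementary $m$. Fix a choice that meets all requirements, and discard the elements of $S$ outside the range of $\tau^N$. The resulting form satisfies $\Phi$. ∎

**Proof of Theorem 3.** By Item 4 of Theorem 1 and by Theorem 2, each satisfiable guard has a model of elementary size. Items 1 and 2 give the finite-model property. Exhaustive search decides all guards in elementary time, and it remains to solve a parity game of elementary size. ∎

## C Proofs of Section 6

We use two agents. Any further agent is bound to the same variable as agent 2, and is ignored in the models we construct. For actions $a,b$, write $ab$ for the state $\tau(s_0,(a,b))$, and call it an outcome. A variable stands also for the initial action of its strategy. Thus the goal $(x,y)\mathsf Xp$ says that the outcome $xy$ has the label $p$.

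**Proof of Theorem 4.** Whether a finite set of tiles with adjacency relations $H,V$ tiles $\mathbb N^2$ is $\Pi^0_1$-complete [4]. We use the encoding known for the first-order class $\forall\exists\wedge\forall\forall\forall$ [5]. Two one-goal sentences say that each outcome carries exactly one tile, and that for every $x$ some $xx'$ has the label $\mathit{succ}$. A sentence of prefix $\forall x\forall x'\forall y$ says that, if $xx'$ has this label, then the tiles of $xy,x'y$ are in $H$ and those of $yx,yx'$ are in $V$.

In a model, choose actions $a_0,a_1,\dots$ with $\mathit{succ}$ on each $a_ia_{i+1}$. The outcomes $a_ia_j$ give a tiling. Conversely, a tiling gives a model with actions $\mathbb N$ and outcomes $\mathbb N^2$. ∎

The rest of this appendix proves Theorem 5. The patterns $\exists$, $\forall\forall$, and $\forall\exists$ are available in all three cases.

**Strategies as colorings.** Let $\Lambda$ be a finite set of at least two *values*, one of which is the *blank*. We require the following at every outcome, by nesting them under $\forall x\forall y\,(x,y)\mathsf X$.

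- For all $x,y$, exactly one of the goals $(x,y)\mathsf Xp_\nu$ with $\nu\in\Lambda$ holds, and $(x,y)\mathsf Xp_\nu\leftrightarrow(y,x)\mathsf Xq_\nu$ for each $\nu$.
- For each $\nu$, the sentence $\exists x\,(x,x)\mathsf Xp_\nu$ holds.
- The formula $\bigwedge_\nu\big((x,y)\mathsf Xp_\nu\leftrightarrow(x,c)\mathsf Xp_\nu\big)$ holds under the prefix $\forall x\exists c\forall y$, $\exists c\forall x\forall y$, or $\forall x\forall c\forall y$, in cases (a), (b), and (c), respectively.

These say that each outcome $s$ has a surjection $\mathrm{val}_s:\mathrm{Ac}\to\Lambda$ with the following property. After the decision $(a,b)$ at $s$, the proposition $p_\nu$ holds iff $\mathrm{val}_s(a)=\nu$, and $q_\nu$ holds iff $\mathrm{val}_s(b)=\nu$.

A strategy $f$ thus determines an initial action and a *coloring* $s\mapsto\mathrm{val}_s(f(s_0s))$ of the outcomes. Every pair of an action and a coloring arises in this way. Write $x[d]$ for the value that $x$ gives to the outcome $d$, and say that $x$ *marks* $d$ if this value is not blank. The goals $(x,y)\mathsf{XX}p_\nu$ and $(y,x)\mathsf{XX}q_\nu$ express $x[xy]=\nu$ and $x[yx]=\nu$.

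Suppose that the decisions $d,d'$ both contain $x$, and that $\gamma$ mentions labels only. Under a universal prefix, $\gamma\to x[d]=x[d']$ expresses $\gamma\to d=d'$, because some coloring separates any two distinct outcomes.

**Grid axioms.** The *parity* of a point of $\mathbb Z^2$ is its class modulo $2\mathbb Z^2$. Consider the unit squares of $\mathbb Z^2$ and the arrows $(u,u+e)$ with direction $e\in\{\pm e_1,\pm e_2\}$. A *sort* is a class of squares or of arrows under translation by $2\mathbb Z^2$. A square sort and an arrow sort are *incident* if an arrow of the second is a directed side of a square of the first. In that case, each member of either sort is so related to exactly one member of the other.

Parities, sorts, and a symbol $\mathit{chk}$ are mutually exclusive labels. An action $a$ is a *square* or an *arrow* if $aa$ is labeled with a corresponding sort. It is a *probe* if $aa$ is labeled with a parity, and it is *initial* if $aa$ has a further label $\mathit{init}$.

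For an arrow $b$, let $g$ and $g'$ be the source and target parities of its sort. A pair $(a,b)$ of a square and an arrow of incident sorts is an *incident pair*. It is *matched* if $ba$ has parity $g'$, and *unmatched* otherwise. An action is *connected* if a chain of matched pairs, possibly empty, joins it to an initial action.

We require maps $r_g$ from actions to outcomes, one for each parity, such that the following hold. Here $\mathrm{src}(b)=r_g(b)$ and $\mathrm{tgt}(b)=r_{g'}(b)$, and $o,f_+,f_-$ are new labels.

- **G1.** For each probe $x$ and arrow $b$, we have $xb=\mathrm{src}(b)$ and $bx=\mathrm{tgt}(b)$. These outcomes have parities $g$ and $g'$.
- **G2.** Each incident pair has $ab=r_g(a)$. If it is matched, then $ab=\mathrm{src}(b)$ and $ba=r_{g'}(a)=\mathrm{tgt}(b)$. If it is unmatched, then $ba=\mathrm{src}(b)$.
- **G3.** For each square $a$ and parity $g$, there is a probe $x$ such that $ax$ has parity $g$. Every such probe has $r_g(a)=ax=xx$.
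- **G4.** For incident sorts, every action of either sort is matched with some action of the other. There is an initial action, and every initial action is an arrow of the sort of $(0,e_1)$.
- **G5.** For each probe $x$, the outcome $xx$ is the source of an arrow of direction $e_1$.
- **G6.** Sources of initial arrows have the label $o$. No incident pair has $o$ on both $ab$ and $ba$. For each sign $\epsilon$, if an arrow has direction $e_1$ or $\epsilon e_2$ and its source has $o$ or $f_\epsilon$, then its target has $f_\epsilon$ and does not have $o$.
- **G7.** If $(a,b)$ is unmatched and $a$ is connected, then $ab\ne ba$.

**Lemma 8 (Grid).** If G1–G7 hold, there is an injection $\mathrm{pt}$ from $\mathbb N^2$ to outcomes with the following properties. Every initial arrow has source $\mathrm{pt}(0)$. Each $\mathrm{pt}(u)$ equals $xx$ for some probe $x$. For $e\in\{e_1,e_2\}$, some arrow of direction $e$ has source $\mathrm{pt}(u)$, and every such arrow has target $\mathrm{pt}(u+e)$.

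*Proof.* Let $W$ be the set of sources of connected arrows. Let $b$ be a connected arrow, and let $b'$ be any arrow with the same direction and source. Probes exist by G3 and G4, so $b$ and $b'$ have the same sort by G1. Take a square $a$ matched with $b$. If $(a,b')$ were unmatched, G2 would give
$$ab'=r_g(a)=\mathrm{src}(b)=\mathrm{src}(b')=b'a,$$
contrary to G7. So it is matched, and $\mathrm{tgt}(b')=r_{g'}(a)=\mathrm{tgt}(b)$. Arrows of direction $e$ thus define a partial map $h_e$ on $W$ wherever one of them is connected.

By G2 and G4, the four values $r_g(a)$ of a connected square are related by the maps $h_e$ as its corners are, along all eight directed sides. Each connected arrow is matched with a square on either side. So if $h_e(s)$ is defined, then $h_{e'}(s)$ is defined for both perpendicular directions $e'$, and hence for all directions. The same squares show that $h_e(s)\in W$, that $h_{-e}$ inverts $h_e$, and that $h_{e_1}$ and $h_{e_2}$ commute. Thus $\mathbb Z^2$ acts on $W$.

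Let $b,b'$ be initial, and let $a$ be matched with $b$. If $(a,b')$ were unmatched, both $ab'$ and $b'a$ would have the label $o$. So all initial arrows have the same source $s$. Put $\mathrm{pt}(u)=u\cdot s$.

For every $v\ne0$, one of $v$ and $-v$ is a non-empty sum of the vectors $e_1$ and $\epsilon e_2$, for a single sign $\epsilon$. By G6, this sum moves $s$ to an outcome without $o$. So the stabilizer of $s$ is trivial, and $\mathrm{pt}$ is injective. The probes are given by G3. ∎

**The standard model.** The actions are the actual squares and arrows of $\mathbb Z^2$, its points, which serve as probes, and four actions $c_g$. Case (c) adds further actions below. The outcomes are the points of $\mathbb Z^2$ and one auxiliary state for each set of other labels that is needed. A point carries its parity. The origin has $o$, and the other points of the quadrant spanned by $e_1$ and $\epsilon e_2$ have $f_\epsilon$.

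For a square or arrow $a$, the outcome $aa$ carries its sort, and only $(0,e_1)$ is initial. Let $r_g(a)$ be its corner or endpoint of parity $g$, when there is one, and put $ac_g=r_g(a)$. For a probe $x$, put $xx=x$, and put $ax=x$ if $x$ is a corner of the square $a$. Define the outcomes in G1 and G2 as prescribed there, with $(a,b)$ matched iff $b$ is a side of $a$. All other decisions lead to an unlabeled outcome. One fixed surjection $\mathrm{Ac}\to\Lambda$ governs the second step, which leads to sinks.

All the axioms hold. For G7, observe that in an unmatched pair the source of $b$ is not a corner of $a$.

**Lemma 9 (Expressibility).** In each of the cases (a)–(c), one can compute a sentence with all patterns in $\mathcal P$ that holds in the standard model and implies G1–G7.

*Proof.* We include the sentences that make strategies colorings. Conditions on labels alone need only the patterns $\exists$, $\forall\forall$, and $\forall\exists$. In G6, the labels of sources and targets are read through a universally quantified probe. The equality $ax=xx$ uses the coloring of $x$ and the pattern $\forall\forall$. Axiom G5 has pattern $\forall\exists$: if a probe $x$ marks $xx$, then it marks $xz$ for some arrow $z$ of direction $e_1$.

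*The maps $r_g$.* The requirements on $r_g$ are finitely many implications $\gamma_i(x,y)\to d_i(x,y)=r_g(x)$, where $\gamma_i$ mentions labels only and $d_i(x,y)$ is $xy$ or $yx$. The map exists iff, for each $x$, all the outcomes so required coincide. In case (c), we state this by
$$\forall x\forall y\forall c\ \textstyle\bigwedge_{i,j}\big(\gamma_i(x,y)\wedge\gamma_j(x,c)\to x[d_i(x,y)]=x[d_j(x,c)]\big).$$
In cases (a) and (b), we put
$$\textstyle\bigwedge_i\big(\gamma_i(x,y)\to x[d_i(x,y)]=x[xc]\big)$$
under $\forall x\exists c\forall y$ and $\exists c\forall x\forall y$, respectively. Either sentence makes every coloring constant on the required outcomes, so they coincide. In the standard model, $c_g$ is a witness.

*Axiom G7 in cases (a) and (b).* Under $\forall x\exists z\forall y$ or $\forall x\forall y\exists z$, respectively, we state that, if $(x,y)$ is unmatched, then
$$y[zy]=y[xy],\qquad y[yz]=y[yx],\qquad z\text{ marks }zy\text{ but not }yz.$$
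Suppose that an unmatched pair has $ab=ba=s$. Let $x$ play $a$, and let $y$ play $b$ and mark only $s$. Then $zy=s=yz$, which contradicts the last condition. In the standard model, $z$ plays the same square as $x$ and marks exactly its corners.

*Axiom G7 in case (c).* Here we generate a witness for each pair concerned. A *checker* is an action $\kappa$ such that $\kappa\kappa$ has the label $\mathit{chk}$. A further label on $\kappa\kappa$ makes it *active*. We use new labels $I,B,L,L'$, and $N_P$ for each sort $P$. We write $L(\kappa,a)$ if $\kappa a$ has the label $L$, and similarly for the others. With $\kappa,\kappa'$ ranging over checkers, we require the following.

1. Every arrow $b$ has a checker $\kappa$ with $I(\kappa,b)$ and $B(\kappa,b)$. Every $\kappa$ has, for each sort $P$, some $\kappa'$ with $N_P(\kappa,\kappa')$.
2. If $I(\kappa,b)$ and $a$ is initial, then $L(\kappa,a)$. If $L(\kappa,a)$ and $a,a'$ are matched in either order, then $L'(\kappa,a')$.
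3. If $N_P(\kappa,\kappa')$, then $B(\kappa,b)$ implies $B(\kappa',b)$, and $L'(\kappa,a)$ implies $L(\kappa',a)$ for $a$ of sort $P$.
4. If $L(\kappa,a)$, $B(\kappa,b)$, and $(a,b)$ is unmatched, then $\kappa$ is active, $ab=a\kappa$, and $ba=b\kappa$.
5. If $\kappa$ is active and $x$ is a probe, then $L(\kappa,a)$ implies $a\kappa=\kappa x$, and $B(\kappa,b)$ implies $b\kappa=x\kappa$.
6. For every active $\kappa$, some probe $x$ marks $\kappa x$ but not $x\kappa$.

Items 1 and 6 have pattern $\forall\exists$. The others are conjunctions of sentences of pattern $\forall\forall\forall$, since the two sides of each equality share a variable.

By Items 1–3 and induction on a connecting chain, every connected $a$ and every arrow $b$ have a checker with $L(\kappa,a)$ and $B(\kappa,b)$. If $(a,b)$ is unmatched, Items 4–6 give $ab=\kappa x\ne x\kappa=ba$ for some probe $x$.

Add to the standard model a checker $\kappa=(t,b)$ for each word $t$ of sorts and each arrow $b$. Let $a_\varepsilon$ be the initial arrow, and let $a_{tP}$ be the action of sort $P$ matched with $a_t$, if there is one. From $\kappa$, let $L$ hold only towards $a_t$, let $L'$ hold towards the actions matched with $a_t$, and let $N_P$ hold only towards $(tP,b)$. Let $B$ hold only towards $b$. Let $I$ hold only towards $b$, and only when $t$ is empty.

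Make $\kappa$ active iff $(a_t,b)$ is an unmatched incident pair. In that case, put $a_t\kappa=\kappa x=a_tb$ and $b\kappa=x\kappa=ba_t$ for all probes $x$. Items 1–6 then hold. ∎

**Tilings.** We need recurring tilings [12] with set parameters.

**Lemma 10 (Tilings with Inputs).** From a $\Sigma^1_1$ formula $A$ with $l\ge0$ set parameters, one can compute a finite set $T$ of tiles, sets of *initial* and *good* tiles, adjacency relations $H_{e_1},H_{e_2}$, and sets $\mathrm{In}(t)\subseteq\{0,1\}^l$, with the following property. For all $l$-tuples $\bar Y$ of subsets of $\mathbb N^2$, the formula $A$ holds of the sets $\{j:(0,j)\in Y_i\}$ iff some $Z:\mathbb N^2\to T$ is *accepting* for $\bar Y$, that is:

- $Z(0)$ is initial;
- $(Z(u),Z(u+e))\in H_e$ and $\bar Y(u)\in\mathrm{In}(Z(u))$, for all $u$ and $e\in\{e_1,e_2\}$;
- every row $\mathbb N\times\{j\}$ contains infinitely many good tiles.

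*Proof.* Write $A$ as $\exists W\subseteq\mathbb N\,\forall i\exists j\,\eta$, with $\eta$ decidable relative to $W$ and the parameters [18]. Consider a nondeterministic Turing machine whose one-way infinite tape initially holds the parameters. It guesses and stores the bits of $W$ when needed, and searches in turn for a witness $j$ for $i=0,1,\dots$. After each success it visits the first cell in a special state. Then $A$ holds iff some run makes infinitely many such visits.

Take the usual tiles for space-time diagrams, with column $i$ holding the configuration at time $i$. Tiles record whether they lie in the first row or column, which the initial tile and the adjacency relations enforce. The sets $\mathrm{In}(t)$ tie the first column to the parameters and are unrestricted elsewhere. A tile is good if it is outside the first row or carries the special state. ∎

**Proof of Theorem 5.** Suppose first that $n\ge2$. A $\Sigma^1_n$ sentence can effectively be written as an alternating prefix $\exists Y_0\forall Y_1\cdots$ over $Y_0,\dots,Y_{n-2}$, followed by $A$ if $n$ is odd and by $\neg A$ if $n$ is even, where $A$ is $\Sigma^1_1$. Apply Lemma 10, let $\Lambda$ consist of $T$ and the blank, and take the sentence of Lemma 9.

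Let $x_1,\dots,x_{n-1}$ play probes. We represent $Y_0$ by a new label, and $Y_i$ by the outcomes that $x_i$ marks, for $1\le i\le n-2$. Let $Z$ be the coloring of $x_{n-1}$. By G1, goals can read all of these at the source and target of any arrow. Let $\Theta$ be $\forall y\exists z\,(\mathrm{Loc}(y)\wedge\mathrm{Rec}(y,z))$, with the following conjuncts.

- $\mathrm{Loc}(y)$: If $y$ is initial, then $Z(\mathrm{src}\,y)$ is an initial tile. If $y$ is an arrow of direction $e\in\{e_1,e_2\}$ and $Z(\mathrm{src}\,y)$ is not blank, then $(Z(\mathrm{src}\,y),Z(\mathrm{tgt}\,y))\in H_e$ and $\bar Y(\mathrm{src}\,y)\in\mathrm{In}(Z(\mathrm{src}\,y))$.
- $\mathrm{Rec}(y,z)$: If $y$ is a probe that marks $yy$, then $z$ is an arrow of direction $e_1$, the probe $y$ marks $\mathrm{src}\,z$, and either $y$ does not mark $\mathrm{tgt}\,z$ or $Z(\mathrm{src}\,z)$ is good or blank.

We claim that, in every model of the axioms, some coloring $Z$ satisfies $\Theta$ iff there is an accepting tiling for the preimages of $\bar Y$ under $\mathrm{pt}$.

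Suppose that $Z$ satisfies $\Theta$. By $\mathrm{Loc}$ and Lemma 8, the map $Z\circ\mathrm{pt}$ is nowhere blank and meets the first two conditions of acceptance. For $u\in\mathbb N^2$, let $y$ be a probe with $yy=\mathrm{pt}(u)$ that marks exactly the outcomes $\mathrm{pt}(u+ie_1)$ with $i\ge0$. The witness $z$ has a marked source, and so a marked target by Lemma 8. Its source therefore carries a good tile. As $u$ was arbitrary, the tiling is accepting.

Conversely, place an accepting tiling on the range of the injection $\mathrm{pt}$, and blanks elsewhere. Lemma 8 gives $\mathrm{Loc}$. Let $y$ be a probe that marks $yy$. If $yy$ is blank under $Z$, axiom G5 supplies $z$. Otherwise follow arrows of direction $e_1$ from $yy$, until one has a good source or an unmarked target. This happens by acceptance, and that arrow is a witness. The claim is proved.

Now put $\forall x_1\exists x_2\cdots$, alternating up to $x_{n-1}$ and relativized to probes, before $\Theta$ if $n$ is odd and before $\neg\Theta$ if $n$ is even. In prenex form, this is a principal sentence whose pattern is the alternating word of length $n+1$ that starts with $\forall$. This word is in $\mathcal P$, since the rank is at least $n$.

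As $\mathrm{pt}$ is injective, each of $Y_1,\dots,Y_{n-2}$ induces all subsets of $\mathbb N^2$. By the claim, the sentence holds in a model of the axioms iff the set given by the label $Y_0$ witnesses the $\Sigma^1_n$ sentence. In the standard model, this label can be placed freely. So the conjunction of the sentence with the axioms is satisfiable iff the $\Sigma^1_n$ sentence is true.

For $n=1$ there are no parameters, and we represent $Z$ by labels, exactly one value on each outcome. We state $\mathrm{Loc}(y)$ under $\forall x\forall y$, reading labels through the probe $x$. We state $\mathrm{Rec}(y,z)$ under $\forall y\exists z$, reading them at $yz$. The same claim applies.

The construction is uniform in $n$, and the set of true $\Sigma^1_n$ sentences is $\Sigma^1_n$-complete. ∎

## D Proofs of Section 7

**Proof of Theorem 6.** By Theorem 1, a sentence is satisfiable iff one of finitely many computable positional winning strategies uses only satisfiable guards. This is a finite positive Boolean combination of satisfiability questions for guards. So it suffices to bound those questions uniformly.

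For rank $0$, guards are generated by first-order formulas. Their existential predicate quantifiers can be moved to the front and dropped. By the completeness and Löwenheim–Skolem theorems, their satisfiability is in $\Pi^0_1$.

In general, duplicate actions so that a form is a function $\mathbb N^k\to\mathbb N$, and code predicates by subsets of $\mathbb N$. Type O is arithmetical in these data. By König's lemma, $\exists\bar R\forall\bar z\,\alpha$ holds iff, for every $m$, the instances with $\bar z$ below $m$ are satisfied by some valuation of $\bar R$ on the finitely many outcomes they mention. This condition is arithmetical too.

Hence $\mathsf E_2$ and $\mathsf U_2$ are arithmetical, and by induction $\mathsf U_j$ is $\Pi^1_{j-2}$ for $j\ge3$. For rank $n\ge1$, guards are generated by type O and $\mathsf U_{n+1}$. The existence of a form satisfying such a guard is therefore $\Sigma^1_n$. The translation is effective without any bound on the rank, which gives the last assertion. ∎

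**Proof of Theorem 7.** The tame case is Theorem 3. Suppose that $\mathcal P$ is not tame.

If $\mathcal P$ contains neither $\forall\exists\forall$ nor $\forall\forall\forall$, each of its patterns is $\exists^a\forall^b\exists^c$ with $b\le2$. If it also omitted $\exists\forall\forall$, it would be included in $\mathcal P_G$. If it omitted $\forall\forall\exists$, it would be included in $\mathcal P_T$. So $\mathcal P$ contains $\forall\exists\forall$, or $\forall\forall\forall$, or both $\exists\forall\forall$ and $\forall\forall\exists$.

For rank $0$, only the second alternative is possible, and Theorem 4 applies. For positive rank we also have $\forall\exists\in\mathcal P$, so Theorem 5 applies. For infinite rank, its uniformity gives a reduction from true second-order arithmetic. Theorem 6 supplies the matching upper bounds.

Finally, the sentences with a bounded model are recursively enumerable, by Item 2 of Theorem 1. The satisfiable sentences form a $\Pi^0_1$-hard set, which is not recursively enumerable. So some satisfiable sentence has no bounded model. ∎

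**Proof of Corollary 1.** The class of patterns of length at most $v$ is tame for $v\le2$. For $v\ge3$, it contains $\forall\exists\forall$ and has rank $v-1$. Apply Theorem 7, and recall that the sentences of Theorem 5 have all their patterns in the class. ∎
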